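\documentclass[12pt, a4paper, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\Ord}{\operatorname{Ord}}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Ann}{\overline{\mathsf{H}}}
\newcommand{\Area}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title[Min-cuts and the von Neumann entropy]{Sharp min-cut bounds for the von Neumann entropy of random tensor networks at large bond dimension}
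\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a network has several min-cuts, the entanglement entropy of a random tensor network falls below the min-cut value by a \emph{finite correction}. For the von Neumann entropy, the known descriptions of this correction by convolutions require a series-parallel structure. We bound it for arbitrary graphs. For $k$ complex Gaussian tensors, each joined to the boundary by a path, and bond dimensions at least $D\geq k$, the average entropy lies between the \emph{free energies of the cuts} at inverse temperatures $1$ and $\log 4$, up to an error $6k^{3/2}D^{-1/2}$. Both temperatures are optimal. For a fixed graph with $N$ min-cuts and equal bond dimensions tending to infinity, the correction therefore lies between $\frac12\log_2N$ and $\log N$. It is also within $w\log 2$ of $\log N$, where $w$ is the \emph{width of the min-cut partial order}. In the same limit we prove analogous bounds for R\'enyi orders in $(0,2)$ and for integer orders. The main tool is a form of Page's formula which holds as an inequality, with entropies in place of logarithms of dimensions, for random matrices made of independent, identically distributed centered blocks.
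\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Every cut of a tensor network bounds the entanglement between the two boundary regions that it separates. Hayden et al.\ \cite{HNQ16} showed that, for random tensors of large bond dimension, the best of these bounds is attained to leading order. This is the discrete counterpart of the \emph{Ryu--Takayanagi formula} \cite{RT06}. When several cuts compete for the minimum, the formula acquires a correction. The basic example is a single random tensor with two large legs of dimensions $e^h$ and $e^{h'}$. It has two cuts, and by Page's formula \cite{Pag93} its von Neumann entropy is asymptotically
\begin{equation}\label{eq:page}
\operatorname{Page}(h,h')\coloneqq\min\{h,h'\}-\tfrac12e^{-|h-h'|}.
\end{equation}
The same correction governs two competing extremal surfaces in fixed-area states of gravity \cite[Appendix E]{PSSY19}. A general network, such as a piece of the square lattice, can have exponentially many min-cuts, which cross each other and share edges. We ask what replaces \eqref{eq:page} in that situation.

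For integer R\'enyi entropies there is a combinatorial answer. Suppose that the graph is fixed, that all bond dimensions equal $D\to\infty$, and that there are $N$ min-cuts. The correction to the second R\'enyi entropy is $\log N$ \cite[Section 3.1]{HNQ16}. The rescaled entanglement spectrum has a limit \cite{Has17,FLN24}, whose moments were described through max-flows by Fitter, Loulidi and Nechita \cite{FLN24}. Hu and Nechita \cite{HN25} showed that this limit $\mu_P$ depends only on a canonical poset $P$ built from the min-cuts. Its $n$-th moment counts the order morphisms from $P$ to the lattice $\NC(n)$ of non-crossing partitions.

The correction to the von Neumann entropy is $\Delta_1(P)=\int y\log y\,d\mu_P(y)$, and it is not a count. Free probability describes the limiting spectrum for certain random graph states \cite{CNZ10}, for two non-intersecting min-cuts \cite{CLP22}, and for series-parallel orders \cite{FLN24,HN25}. Hu and Nechita point to the absence of a recursive decomposition as the obstacle for other graphs. More recently, Xu, Fu, Qiao and Tao \cite{XFQT26} bounded the corrections of all R\'enyi orders by a graph-dependent constant and proved convergence of the largest eigenvalue for connected networks. To our knowledge, the best general estimate of the von Neumann correction has remained $0\leq\Delta_1(P)\leq\log N$. It does not say whether a large number of min-cuts must lower the entropy appreciably.

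We show that it must, and we find the optimal rate. The series-parallel decomposition is replaced by a recursion that exists on every graph: a tensor next to the boundary is merged into one boundary region or into the other. This splits the cuts into two families. The entropy of the original network is then bounded by Page's formula applied to the entropies of the two smaller networks. We obtain in this way inequalities for $\mu_P$, but not a closed formula for it.

Throughout, $\log$ is the natural logarithm. The two boundary regions are represented by vertices $A$ and $B$ of a multigraph $G$. Each of the other $k$ vertices carries a tensor and is assumed to be joined to $A$ or $B$ by a path. A cut is a set $S$ of vertices containing $A$ but not $B$, and $\partial S$ is the set of edges leaving it. If $D_e$ is the dimension of the edge $e$, the \emph{free energy of the cuts} at inverse temperature $\beta$ is
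\begin{equation}\label{eq:F}
F_G(\beta)\coloneqq-\frac1\beta\log\sum_{S}\prod_{e\in\partial S}D_e^{-\beta}.
\end{equation}

Our first result (Theorem \ref{thm:main} and Corollary \ref{cor:optimal}) holds at finite bond dimension. It assumes no relation among the $D_e$, and the graph may grow with them.

\begin{theorem*}[Informal]
For a network of $k$ independent complex Gaussian tensors with all bond dimensions at least $D\geq k$, the von Neumann entanglement entropy $\Ent$ of the normalized state satisfies
\[
F_G(1)-\frac{2k}{D}\;\leq\;\E\,\Ent\;\leq\;F_G(\log4)+\frac{6k^{3/2}}{\sqrt D}.
\]
Neither of the inverse temperatures $1$ and $\log 4$ can be improved.
\end{theorem*}

The lower bound is the usual comparison with the second R\'enyi entropy, and the upper bound is new. Our second result (Theorem \ref{thm:poset} and Corollary \ref{cor:count}) concerns the limit of equal bond dimensions on a fixed graph.

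\begin{theorem*}[Informal]
If a network has $N$ min-cuts and its min-cut poset $P$ has width $w$, then
\[
\max\left\{\tfrac12\log_2N,\ \log N-w\log2\right\}\;\leq\;\Delta_1(P)\;\leq\;\log N,
\]
and $\Delta_1(P)=\frac12\log_2N$ exactly when $P$ is an antichain. For each integer $n\geq2$, with $\Cat_n$ the $n$-th Catalan number,
\[
N^{n-1}\leq|\Ord(P,\NC(n))|\leq N^{\log_2\Cat_n}.
\]
\end{theorem*}

Thus the number of min-cuts always determines the von Neumann correction up to the factor $\log4\approx1.39$. It determines it asymptotically along any sequence of posets with $w=o(\log N)$. The entropy bounds come from the following inequality (Theorem \ref{thm:page}), which does not refer to a graph.

\begin{theorem*}[Informal]
Let $X$ be a random matrix obtained by stacking $d$ independent, identically distributed centered blocks with finite fourth moments, and suppose that $\E\Tr X^*X=1$. Then
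\[
-\E\Tr\left(X^*X\log X^*X\right)\leq\operatorname{Page}\big(\Ent(\E XX^*),\,\Ent(\E X^*X)\big)+\frac{2+\log d}{d}.
\]
\end{theorem*}

The entries within a block may be arbitrarily correlated, and the error does not depend on the size of the blocks. This uniformity allows us to iterate the inequality through a network. The proof uses no continuation in the number of replicas.

Section \ref{sec:cuts} collects the combinatorics of cuts, and Section \ref{sec:page} proves the matrix inequality. We apply it to random tensor networks at finite bond dimension in Section \ref{sec:rtn}, and to the measures $\mu_P$ in Section \ref{sec:measures}. Two scalar inequalities for the Marchenko--Pastur law are proved in Appendix \ref{app:means}.

\section{Cuts and partial orders of a network}\label{sec:cuts}

\subsection{Cuts and merging}

\begin{definition}
A \emph{network} is a finite multigraph $G$, possibly with loops, on a vertex set $\cV\sqcup\{A,B\}$, with a positive integer $D_e$ on each edge, such that every vertex of $\cV$ is joined by a path to $A$ or to $B$. We put $k=|\cV|$. The \emph{area} of a cut $S$ is $\Area(S)=\sum_{e\in\partial S}\log D_e$. For $x\in\cV$, the \emph{merged network} $G^{x\to A}$ is obtained by identifying $x$ with $A$ and keeping all edges. The network $G^{x\to B}$ is defined in the same way.
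\end{definition}

The cuts of $G^{x\to A}$ are the cuts of $G$ that contain $x$, the cuts of $G^{x\to B}$ are those that do not, and the sets $\partial S$ are unchanged. If $k\geq1$, some vertex of $\cV$ is adjacent to $A$ or $B$. We write $F_G(\infty)=\min_S\Area(S)$. Since there are $2^k$ cuts,
\begin{equation}\label{eq:gap}
0\leq F_G(\infty)-F_G(1)\leq k\log2 .
\end{equation}

\subsection{The min-cut poset}

A \emph{min-cut} is a cut that minimizes $|\partial S|$, and the minimum is denoted by $\mincut(G)$.

\begin{definition}[\cite{HN25}]
Write $x\leq_{\mincut}y$ if every min-cut containing $y$ also contains $x$. This preorder induces a partial order on its equivalence classes. The \emph{min-cut poset} $P(G)$ consists of all classes except those of $A$ and $B$.
\end{definition}

Min-cuts are closed under unions and intersections, and they correspond bijectively to the order ideals of $P(G)$ \cite{PQ80}. Ideals correspond to antichains through their maximal elements. For a finite poset $P$, let
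\[
I_P(\lambda)\coloneqq\sum_{C\subseteq P\text{ antichain}}\lambda^{|C|},\qquad N(P)\coloneqq I_P(1).
\]
Then $N(P(G))$ is the number of min-cuts, and the degree of $I_P$ is the width $w(P)$. For a minimal element $p$ of $P$, we put
\[
P'=P\setminus\{p\},\qquad P''=P\setminus\{q:q\geq p\}.
\]
Sorting antichains according to whether they contain $p$ gives
\begin{equation}\label{eq:Irec}
I_P(\lambda)=I_{P'}(\lambda)+\lambda I_{P''}(\lambda).
\end{equation}
We realize this recursion by merging, using a variant of the reconstruction in \cite[Section 2.4]{HN25}.

\begin{lemma}\label{lem:realize}
For each finite poset $P$ there is a network $G_P$ with $\cV=P$ and $P(G_P)=P$ such that the following holds. Every minimal element $p$ is adjacent to $A$. The networks $G_P^{p\to A}$ and $G_P^{p\to B}$ have the same min-cut value as $G_P$, and their min-cut posets are $P'$ and $P''$ respectively.
\end{lemma}

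\begin{proof}
For each maximal chain $p_1<\dots<p_j$, draw a path $A,p_1,\dots,p_j,B$ with new edges. (For $P=\emptyset$ this is one edge from $A$ to $B$.) Any $\partial S$ contains at least one edge of each path. It contains exactly one if and only if $S$ meets the chain in an initial segment. Hence the min-cuts are the sets $\{A\}\cup I$ with $I$ an ideal of $P$. The ideals containing $p$ correspond to the ideals of $P'$, and those avoiding $p$ are the ideals of $P''$. Both families are nonempty, so they are the min-cuts of the two merged networks.
\end{proof}

\section{An entropic Page inequality}\label{sec:page}

\subsection{Definition and statement}

For a positive random variable $Z$ and $\alpha>0$, we use the power means
\[
\langle Z\rangle_\alpha\coloneqq\big(\E Z^{\alpha-1}\big)^{1/(\alpha-1)}\quad(\alpha\neq1),\qquad\langle Z\rangle_1\coloneqq\exp\E\log Z .
\]
They are nondecreasing in $\alpha$.

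\begin{definition}
A \emph{quasi-state} is a random positive semidefinite matrix $\rho$ with $\E\Tr\rho=1$ and $\E\Tr\rho^2<\infty$. Its \emph{size-biased eigenvalue} is the positive random variable $Z_\rho$ with $\E f(Z_\rho)=\E\Tr[\rho f(\rho)]$. Its \emph{annealed entropy} of order $\alpha$ is $\Ann_\alpha(\rho)=-\log\langle Z_\rho\rangle_\alpha$, that is,
\[
\Ann_\alpha(\rho)=\frac{\log\E\Tr\rho^\alpha}{1-\alpha}\quad(\alpha\ne1),\qquad\Ann_1(\rho)=-\E\Tr\rho\log\rho .
\]
\end{definition}

These quantities are finite for $0<\alpha\leq2$. For a deterministic state they are the R\'enyi entropies $\Ent_\alpha$ and the von Neumann entropy $\Ent=\Ent_1$.

\begin{definition}
Let $\Theta$ have density $\pi^{-1}\sin^2\theta$ on $[0,2\pi]$. For $a,b>0$, set
\[
Z_{a,b}\coloneqq a+b+2\sqrt{ab}\cos\Theta,\qquad M_\alpha(a,b)\coloneqq\langle Z_{a,b}\rangle_\alpha,\qquad\beta_\alpha\coloneqq\frac{\log2}{\log M_\alpha(1,1)} .
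\]
\end{definition}

The variable $Z_{a,b}$ is semicircular with mean $a+b$ and variance $ab$. Its law is the size-biased Marchenko--Pastur law for a matrix with dimensions $1/a$ and $1/b$. The function $M_\alpha$ is symmetric, continuous and homogeneous of degree one, and $M_2(a,b)=a+b$. The next lemma is proved in Appendix \ref{app:means}.

\begin{lemma}\label{lem:means}
We have $-\log M_1(e^{-h},e^{-h'})=\operatorname{Page}(h,h')$, so that $\beta_1=\log4$. For $\alpha\neq1$,
\[
M_\alpha(1,1)^{\alpha-1}=\Cat_\alpha\coloneqq\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)\Gamma(\alpha+2)}.
\]
Each $\beta_\alpha$ is positive and finite. If $0<\alpha<2$, then for all $a,b>0$,
\begin{equation}\label{eq:twopoint}
M_\alpha(a,b)\geq\big(a^{\beta_\alpha}+b^{\beta_\alpha}\big)^{1/\beta_\alpha}\qquad\text{and}\qquad M_\alpha(a,b)\geq a+\frac\alpha2\,b .
\end{equation}
If $\alpha>2$, both inequalities are reversed. In either case the first is an equality only for $a=b$.
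\end{lemma}

\begin{theorem}\label{thm:page}
For each $0<\alpha<2$ there is a nonincreasing sequence $\epsilon_\alpha(d)\to0$, with
\[
\epsilon_1(d)=\frac{2+\log d}{d},
\]
such that the following holds. Let $X$ be a random matrix obtained by stacking vertically $d$ blocks $X_1,\dots,X_d$ that are independent, identically distributed and centered conditionally on a $\sigma$-field $\cF$. Suppose that $X^*X$ is a quasi-state, and put
\[
\rho_1=\E[XX^*\mid\cF],\qquad\rho_2=\E[X^*X\mid\cF].
\]
Then
\[
\Ann_\alpha(X^*X)\leq-\log M_\alpha\big(e^{-\Ann_\alpha(\rho_1)},e^{-\Ann_\alpha(\rho_2)}\big)+\epsilon_\alpha(d).
\]
\end{theorem}

\begin{remark}
Concavity of entropy gives the bound $\min_i\Ann_\alpha(\rho_i)$. The theorem improves it by the full Page correction, whatever the spectra of $\rho_1$ and $\rho_2$ may be. The proof has three steps. We bound $\E\log\det(1+tX^*X)$ by an expression involving two test matrices. We choose these so that the contributions of $\rho_1$ and $\rho_2$ separate. We then integrate over $t$, after which each contribution depends only on the entropy of the corresponding $\rho_i$.
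\end{remark}

\subsection{A bound on log-determinants}

We use three functions on $(0,\infty)$:
\[
\phi(u)=u-1-\log u,\qquad\ell(y)=\frac{\log(1+y)}{y},\qquad r_d(y)=\min\Big\{\frac yd,\frac1d,\frac1y\Big\},
\]
with $r_d(0)=0$. For matrices $U>0$ and $Y\geq0$, the inequality $\log\det W\leq\Tr(W-1)$ with $W=U^{1/2}(1+Y)U^{1/2}$ gives
\begin{equation}\label{eq:tangent}
\log\det(1+Y)\leq\Tr\phi(U)+\Tr UY .
\end{equation}
Recall also that $\Tr f(Y)\leq\Tr f(Y')$ if $Y\leq Y'$ and $f$ is nondecreasing.

Combined with \eqref{eq:tangent}, the next lemma gives a one-sided, non-asymptotic counterpart of the formulas for log-determinants of large random matrices in \cite{HLN07}; see also the capacity formula of Mai and Speicher \cite{MS24}. Its proof replaces the blocks one at a time, as in Lindeberg's method.

\begin{lemma}\label{lem:logdet}
Let $X_1,\dots,X_d$ be independent, identically distributed random matrices with finite second moments. Let $U>0$ be deterministic and put $Y=d\,\E X_1^*UX_1$. Then
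\[
\E\log\det\Big(1+\sum_{j=1}^dX_j^*X_j\Big)\leq d\Tr\phi(U)+\log\det(1+Y)+\Tr\big[Yr_d(Y)\big].
\]
\end{lemma}

\begin{proof}
Put $K=Y/d$, and let $Q=\max\{K,1\}$ in the sense of functional calculus. For $1\leq j\leq d$, define
\[
W_j=Q+\sum_{i<j}X_i^*X_i+(d-j)K .
\]
Since $W_j+X_j^*X_j=W_{j+1}+K$ for $j<d$, we have
\begin{multline}\label{eq:telescope}
\log\det\Big(Q+\sum_jX_j^*X_j\Big)-\log\det(Q+dK)\\
=\sum_{j=1}^d\big[\log\det(W_j+X_j^*X_j)-\log\det(W_j+K)\big].
\end{multline}
With $K_j=K^{1/2}W_j^{-1}K^{1/2}$, the $j$-th summand equals
\[
\log\det(1+X_jW_j^{-1}X_j^*)-\log\det(1+K_j).
\]
The block $X_j$ is independent of $W_j$. By \eqref{eq:tangent}, the expectation of this summand is therefore at most
\[
\Tr\phi(U)+\E\Tr[K_j-\log(1+K_j)].
\]
The function $y-\log(1+y)$ is increasing, and $K_j\leq K(Q+(d-j)K)^{-1}$. We substitute this upper bound for $K_j$. As $K$ and $Q$ commute, the logarithms telescope to $\log\det(Q+dK)-\log\det Q$. Using $Q\geq1$ on the left of \eqref{eq:telescope}, we obtain
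\[
\E\log\det\Big(1+\sum_jX_j^*X_j\Big)\leq d\Tr\phi(U)+\Tr\Big[\log Q+\sum_{i=0}^{d-1}K(Q+iK)^{-1}\Big].
\]
It remains to bound the last trace one eigenvalue $\kappa$ of $K$ at a time. If $\kappa\leq1$, then $\sum_{i=1}^d\kappa/(1+i\kappa)\leq\log(1+d\kappa)$ by comparison with an integral. The contribution of $\kappa$ is then at most
\[
\log(1+d\kappa)+\kappa-\frac{\kappa}{1+d\kappa}\leq\log(1+d\kappa)+\min\{d\kappa^2,\kappa\}.
\]
If $\kappa>1$, it equals $\log\kappa+\sum_{i=1}^d1/i\leq\log(1+d\kappa)+1$. In both cases the excess over $\log(1+d\kappa)$ is at most $\min\{d\kappa^2,\kappa,1\}=d\kappa\,r_d(d\kappa)$.
\end{proof}

\subsection{The test functions}

Fix $a,b>0$. For $s\geq0$, put
\begin{equation}\label{eq:udef}
\xi(s)=\E\frac{s}{1+sZ_{a,b}},\qquad u_1=1-a\xi,\qquad u_2=1-b\xi .
\end{equation}
The quadratic equation for the Cauchy transform of the semicircle law reads $1/s+a+b=1/\xi+ab\,\xi$, or equivalently
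\begin{equation}\label{eq:quadratic}
\xi=s\,u_1u_2 .
\end{equation}
Since $\xi$ is increasing, $u_1$ and $u_2$ are decreasing. They start at $1$, and by \eqref{eq:quadratic} they never vanish, so they take values in $(0,1]$. Moreover $1/u_1=1+asu_2$ and $1/u_2=1+bsu_1$, which means that
\begin{equation}\label{eq:stationary}
\phi'(u_1)=-asu_2,\qquad\phi'(u_2)=-bsu_1 .
\end{equation}
For $s,s'>0$, define
\[
\mathcal L(s,s')=\frac{\phi(u_1(s))}{as}+\frac{\phi(u_2(s'))}{bs'}+u_1(s)u_2(s').
\]
Call a function $h$ \emph{admissible} if $h(s)=\int_s^\infty\omega(y)\,dy$, where $\omega\geq0$ is bounded on $(0,\infty)$ and is $O(y^{-2}\log y)$ at infinity. The function $\ell$ is admissible, with $\omega(y)=y^{-2}\phi\big(1/(1+y)\big)$.

\begin{lemma}\label{lem:separate}
There are admissible functions $h_1,h_2$ such that, for all $s,s'>0$,
\[
\mathcal L(s,s')\leq h_1(s)+h_2(s')\qquad\text{and}\qquad h_1(s)+h_2(s)=\E\,\ell(sZ_{a,b}).
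\]
\end{lemma}

\begin{proof}
Take
\[
h_1(s)=\int_s^\infty\frac{\phi(u_1(y))}{ay^2}\,dy,\qquad h_2(s)=\int_s^\infty\frac{\phi(u_2(y))}{by^2}\,dy .
\]
Since $1/(1+ay)\leq u_1(y)\leq1$, the first integrand lies between $0$ and $-a\ell'(ay)$. So $h_1$ is admissible, and likewise $h_2$.

By \eqref{eq:stationary} and \eqref{eq:quadratic},
\[
\frac{d}{ds}\big[s\mathcal L(s,s)\big]=u_1u_2=\E\frac1{1+sZ_{a,b}}=\frac{d}{ds}\big[s\,\E\,\ell(sZ_{a,b})\big].
\]
Both brackets vanish as $s\to0$. Hence $\mathcal L(s,s)=\E\,\ell(sZ_{a,b})$, and this tends to $0$ as $s\to\infty$. Equation \eqref{eq:stationary} also gives $\frac{d}{ds}\mathcal L(s,s)=h_1'(s)+h_2'(s)$, so $\mathcal L(s,s)=h_1(s)+h_2(s)$. Finally,
\[
\frac{\partial}{\partial s}\big[\mathcal L(s,s')-h_1(s)\big]=u_1'(s)\big(u_2(s')-u_2(s)\big).
\]
This is nonnegative for $s<s'$ and nonpositive for $s>s'$. The bracket is therefore largest at $s=s'$, where it equals $h_2(s')$.
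\end{proof}

\subsection{Proof of the inequality}

\begin{proof}[Proof of Theorem \ref{thm:page}]
The matrices $\rho_1,\rho_2$ are quasi-states by Jensen's inequality. We use the functions of the previous subsection with
\[
a=e^{-\Ann_\alpha(\rho_1)},\qquad b=e^{-\Ann_\alpha(\rho_2)}.
\]
Write $Z=Z_{X^*X}$. Let $\Pi_i(y)$ be the spectral projection of $\rho_i$ at the eigenvalue $y$, and define a pair $(Z_1,Z_2)$ by
\[
\E f(Z_1,Z_2)=\E\sum_{y,y'}f(y,y')\Tr\big[\Pi_1(y)X\Pi_2(y')X^*\big].
\]
The weights are nonnegative and have total mean $1$. The projections are $\cF$-measurable, so $Z_i$ has the law of $Z_{\rho_i}$.

Fix $t>0$, and put $U_1=u_1(t\rho_1/a)$ and $U_2=u_2(t\rho_2/b)$. By the assumptions on the blocks, $\rho_1$ is block diagonal with $d$ equal blocks. The same is then true of $U_1$. Conditionally on $\cF$, we apply Lemma \ref{lem:logdet} to the matrices $\sqrt t\,X_j$, with $U$ the common block of $U_1$. Here
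\[
Y=t\,\E[X^*U_1X\mid\cF]\leq t\rho_2 ,
\]
and $yr_d(y)$ is nondecreasing. We bound $\log\det(1+Y)$ by \eqref{eq:tangent} with the matrix $U_2$, and obtain
\[
\E\log\det(1+tX^*X)\leq\E\Big[\Tr\phi(U_1)+\Tr\phi(U_2)+t\Tr(U_1XU_2X^*)+t\Tr\big(\rho_2r_d(t\rho_2)\big)\Big].
\]
Zero eigenvalues of $\rho_i$ do not contribute, because $\phi(u_i(0))=0$. After division by $t$, this reads
\[
\E\,\ell(tZ)\leq\E\,\mathcal L(tZ_1/a,\,tZ_2/b)+\E\,r_d(tZ_2).
\]
Lemma \ref{lem:separate} now gives
\begin{multline}\label{eq:pointwise}
\E\,\ell(tZ)-\E\,\ell(tZ_{a,b})\\
\leq\E\big[h_1(tZ_1/a)-h_1(t)\big]+\E\big[h_2(tZ_2/b)-h_2(t)\big]+\E\,r_d(tZ_2).
\end{multline}

We integrate \eqref{eq:pointwise} against $t^{-\alpha}dt$. Let
\[
\Lambda(z)=\int_1^{1/z}t^{-\alpha}\,dt=\int_z^1y^{\alpha-2}\,dy ,
\]
so that $\E\Lambda(W)=\Lambda(\langle W\rangle_\alpha)$ for a positive random variable $W$. For an admissible $h$ with density $\omega$, exchanging integrals gives
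\begin{equation}\label{eq:mellin}
\int_0^\infty\big[h(tz)-h(t)\big]t^{-\alpha}\,dt=C_h\Lambda(z),\qquad C_h=\int_0^\infty y^{1-\alpha}\omega(y)\,dy .
\end{equation}
The constant $C_h$ is finite because $0<\alpha<2$. For each $z$ the integrand on the left has constant sign. We may thus average \eqref{eq:mellin} over $z=W$ whenever $\E|\Lambda(W)|<\infty$. This holds for $Z_{a,b}$, whose density is $O(\sqrt y)$ near zero. It holds for positive multiples of size-biased eigenvalues of quasi-states, since $y|\Lambda(y)|\leq C(1+y^2)$.

By the choice of $a$ and $b$, we have $\E\Lambda(Z_1/a)=\E\Lambda(Z_2/b)=0$. The first two terms on the right of \eqref{eq:pointwise} therefore integrate to zero. On the left we add and subtract $\ell(t)$. With $z=\langle Z\rangle_\alpha$ and $M=M_\alpha(a,b)$, the result is
\begin{equation}\label{eq:integrated}
\int_z^My^{\alpha-2}\,dy\leq b^{\alpha-1}J_\alpha(d),\qquad J_\alpha(d)\coloneqq\frac1{C_\ell}\int_0^\infty r_d(y)\,y^{-\alpha}\,dy .
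\end{equation}
For $\alpha=1$ we have $C_\ell=1$ and $J_1(d)=(2+\log d)/d$, and \eqref{eq:integrated} is the claim.

Let $\alpha\neq1$. By dominated convergence, $J_\alpha(d)$ decreases to $0$. There is nothing to prove if $z\geq M$, so suppose that $z<M$. The function $y\Lambda(y)$ is concave, and hence so is $\rho\mapsto\Tr\rho\Lambda(\rho)$. Conditional Jensen's inequality, applied to $XX^*$ and to $X^*X$, gives $z\geq\max\{a,b\}$. Also $M\leq M_2(a,b)=a+b$. Consequently
\[
1-z/M\leq\min\{b/M,\,1/2\}.
\]
The integral on the left of \eqref{eq:integrated} is at least $(M-z)M^{\alpha-2}$, and $b<M$. So we also have
\[
1-z/M\leq(b/M)^{\alpha-1}J_\alpha(d)\leq(M/b)J_\alpha(d).
\]
Multiplying these bounds gives $1-z/M\leq\sqrt{J_\alpha(d)}$. Since $z/M\geq1/2$, we conclude that $\log(M/z)\leq2\sqrt{J_\alpha(d)}\eqqcolon\epsilon_\alpha(d)$.
\end{proof}

\section{Random tensor networks}\label{sec:rtn}

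\subsection{Definition}

Our upper bounds on annealed entropies do not need Gaussian tensors, and they allow a bulk state as in \cite{HNQ16,CLP22}. We define the model in this generality.

\begin{definition}\label{def:rtn}
Let $G$ be a network. For each vertex $x$, including $A$ and $B$, let $\cH_x$ be the tensor product of a finite-dimensional space $\mathcal K_x$ and of one copy of $\mathbb C^{D_e}$ for each end of an edge $e$ at $x$. Fix a unit vector $\chi\in\bigotimes_x\mathcal K_x$, the \emph{bulk state}, and put $\Omega_e=D_e^{-1/2}\sum_i|ii\rangle$. For $x\in\cV$, let $g_x\in\cH_x$ be random vectors. All their coordinates in the product bases are independent copies of a centered real or complex variable with variance $1$ and finite fourth moment. The \emph{random tensor network} is
\[
|\psi_G\rangle=\Big(\bigotimes_{x\in\cV}\langle g_x|\Big)\Big(|\chi\rangle\otimes\bigotimes_e|\Omega_e\rangle\Big)\in\cH_A\otimes\cH_B,\qquad\rho_G=\Tr_A|\psi_G\rangle\langle\psi_G| .
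\]
In the \emph{standard model}, the coordinates are standard complex Gaussians and every $\mathcal K_x$ is $\mathbb C$.
\end{definition}

Since $\E|g_x\rangle\langle g_x|=1$, the matrix $\rho_G$ is a quasi-state. We write $\Ann_\alpha(G)=\Ann_\alpha(\rho_G)$. In the standard model, $\rho_G$ has the law of the quasi-normalized matrix of \cite{HN25}. In a merged network $G^{x\to A}$, the space $\cH_x$ becomes a tensor factor of $\cH_A$, and similarly for $B$.

\subsection{A recursion for the entropy}

\begin{theorem}\label{thm:recursion}
In the model of Definition \ref{def:rtn}, suppose that $x\in\cV$ is joined to $A$ or to $B$ by an edge of dimension $d$. Then, for $0<\alpha<2$,
\[
\Ann_\alpha(G)\leq-\log M_\alpha\big(e^{-\Ann_\alpha(G^{x\to A})},e^{-\Ann_\alpha(G^{x\to B})}\big)+\epsilon_\alpha(d).
\]
\end{theorem}

\begin{proof}
The statement is symmetric in $A$ and $B$, so assume that the edge $e$ joins $x$ to $A$. Let $\cF$ be generated by the tensors other than $g_x$. Contracting only those tensors gives an $\cF$-measurable vector $\Psi\in\cH_A\otimes\cH_x\otimes\cH_B$. It is the state of both merged networks, and $\psi_G=\langle g_x|\Psi\rangle$.

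Let $X$ be the coefficient matrix of $\psi_G$, with rows indexed by the product basis of $\cH_A$. Let $X_j$ consist of the rows whose index on the edge $e$ is $j$. The vector $\Psi$ has $\Omega_e$ as a tensor factor. Hence $X_j$ is the image of the $j$-th slice of $\overline{g_x}$ along $e$ under an $\cF$-measurable linear map that does not depend on $j$. The $d$ slices are independent, identically distributed and centered, so Theorem \ref{thm:page} applies.

Averaging over $g_x$ traces out $\cH_x$. Thus $\E[XX^*\mid\cF]$ is the marginal of $\Psi$ on $\cH_A$, which has the same nonzero eigenvalues as $\rho_{G^{x\to B}}$. Likewise $\E[X^*X\mid\cF]$ is the transpose of $\rho_{G^{x\to A}}$, while $X^*X$ is the transpose of $\rho_G$.
\end{proof}

To iterate the recursion, define the \emph{generalized area} of a cut by
\[
\Area_\alpha(S)=\Area(S)+\Ent_\alpha(\chi_S),
\]
where $\chi_S$ is the marginal of the bulk state on $\bigotimes_{x\in S}\mathcal K_x$.

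\begin{theorem}\label{thm:annealed}
In the model of Definition \ref{def:rtn}, suppose that $D_e\geq D$ for all $e$. Then, for $0<\alpha<2$,
\begin{align}
\Ann_\alpha(G)&\leq-\frac1{\beta_\alpha}\log\sum_Se^{-\beta_\alpha\Area_\alpha(S)}+k\epsilon_\alpha(D),\label{eq:annealed1}\\
\Ann_\alpha(G)&\leq-\log\sum_S\Big(\frac\alpha2\Big)^{|\partial S|}e^{-\Area_\alpha(S)}+k\epsilon_\alpha(D).\label{eq:annealed2}
\end{align}
\end{theorem}

\begin{remark}
At $\alpha=1$, inequality \eqref{eq:annealed1} says that $4^{-\Ann_1(G)}\geq4^{-k\epsilon_1(D)}\sum_S4^{-\Area_1(S)}$. This strengthens one direction of the quantum minimal surface formula, uniformly in the bulk state. The other direction of that formula fails for general bulk states \cite{AP21}.
\end{remark}

\begin{proof}
We use induction on $k$. For $k=0$ there is a single cut, the state is deterministic, and its entropy is the generalized area of that cut. For $k\geq1$, choose $x\in\cV$ adjacent to $A$ or $B$, say to $A$. Put $z(G)=e^{-\Ann_\alpha(G)}$, $\beta=\beta_\alpha$ and $\epsilon=\epsilon_\alpha(D)$. Theorem \ref{thm:recursion} and \eqref{eq:twopoint} give
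\[
\big(e^{\epsilon}z(G)\big)^\beta\geq z(G^{x\to A})^\beta+z(G^{x\to B})^\beta,\qquad e^{\epsilon}z(G)\geq z(G^{x\to A})+\frac\alpha2\,z(G^{x\to B}).
\]
The cuts of the two merged networks partition the cuts of $G$ and keep their generalized areas. The first inequality therefore proves \eqref{eq:annealed1}.

For \eqref{eq:annealed2}, we prove the stronger statement with $|\partial S|$ replaced by the number $n_G(S)$ of edges in $\partial S$ that have an endpoint in $\cV$. Merging never increases this number. If $x\notin S$, an edge from $A$ to $x$ belongs to $\partial S$, and it is no longer counted in $G^{x\to B}$. Hence $n_{G^{x\to B}}(S)\leq n_G(S)-1$. This absorbs the factor $\alpha/2<1$ in the second inequality and completes the induction.
\end{proof}

\subsection{The von Neumann entropy of the normalized state}

Let $2G$ be the network obtained from $G$ by doubling every bond dimension.

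\begin{theorem}\label{thm:main}
In the standard model, suppose that $D_e\geq D\geq k\geq1$ for all $e$. Then $\Ent=\Ent(\rho_G/\Tr\rho_G)$ satisfies
\[
F_G(1)-\frac{2k}D\;\leq\;\E\,\Ent\;\leq\;\min\big\{F_G(\log4),\,F_{2G}(1)\big\}+\frac{6k^{3/2}}{\sqrt D}.
\]
\end{theorem}

\begin{remark}
The normalized state does not depend on the norms of the $g_x$. The theorem thus applies equally to the uniformly random unit vectors used in \cite{HNQ16}.
\end{remark}

\begin{proof}
We first control $T=\Tr\rho_G$. With the notation of the proof of Theorem \ref{thm:recursion}, $T=\langle g_x|\Psi_x|g_x\rangle$, where $\Psi_x$ is the marginal of $\Psi$ on $\cH_x$. This marginal has the maximally mixed state of dimension $d\geq D$ as a tensor factor. By unitary invariance, conditionally on $\cF$, the variable $T$ has the law of $\|\Psi\|^2\sum_iq_i\Gamma_i$. Here $(q_i)$ is a probability vector, and the $\Gamma_i$ are Gamma variables with shape $d$ and mean $1$. They satisfy $\E\Gamma_i^2=1+1/d$ and $\E\log\Gamma_i\geq-1/d$. Since $\|\Psi\|^2=\Tr\rho_{G^{x\to A}}$, convexity and induction on $k$ show that $T>0$ almost surely and that
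\begin{equation}\label{eq:T}
\E\log T\geq-k/D,\qquad\E T^2\leq e^{k/D},\qquad\operatorname{Var}T\leq2k/D .
\end{equation}

Wick's formula for two replicas gives $\E\Tr\rho_G^2=\sum_Se^{-\Area(S)}=e^{-F_G(1)}$ \cite[Section 2.2]{HNQ16}. The von Neumann entropy is at least the second R\'enyi entropy, so
\begin{equation}\label{eq:H2}
\Ent\geq2\log T-\log\Tr\rho_G^2 .
\end{equation}
The lower bound follows from Jensen's inequality and \eqref{eq:T}.

For the upper bound, put $\delta=F_G(\infty)-\Ent$. Each cut $S$ bounds the rank of $\rho_G$ by $e^{\Area(S)}$, so $\delta\geq0$. From $\E T=1$ and $-\Tr\rho_G\log\rho_G=T\Ent-T\log T$ we get the identity
\begin{equation}\label{eq:identity}
\E\,\Ent=\Ann_1(G)+\E[T\log T]+\E[(T-1)\delta].
\end{equation}
By Jensen's inequality, $0\leq\E[T\log T]\leq\log\E T^2\leq k/D$. Next, let $R=e^{F_G(1)}\Tr\rho_G^2$. Since $\E R=1$, Markov's inequality gives $\E(\log_+R)^2\leq2$. On the event $T\geq1$, equations \eqref{eq:H2} and \eqref{eq:gap} give $\delta\leq k\log2+\log_+R$. Off that event, $(T-1)\delta\leq0$. By the Cauchy--Schwarz inequality,
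\[
\E[(T-1)\delta]\leq\sqrt{2k/D}\,\big(k\log2+\sqrt2\big)\leq3k^{3/2}D^{-1/2}.
\]
Finally, Theorem \ref{thm:annealed} with $\alpha=1$ gives
\[
\Ann_1(G)\leq\min\{F_G(\log4),F_{2G}(1)\}+k(2+\log D)/D .
\]
We insert these three estimates in \eqref{eq:identity} and use $3+\log D\leq3\sqrt D$.
\end{proof}

\section{Graph-dependent measures}\label{sec:measures}

\subsection{Definition}

In this section we use the standard model on a fixed graph $G$, with $D_e=D\to\infty$ for all edges. Integer capacities are included through parallel edges. Put $c=\mincut(G)$ and $P=P(G)$.

We recall the moment computation from \cite[Theorem 5.14]{FLN24} and \cite[Sections 3.2--3.4]{HN25}. Let $|\sigma|$ be the least number of transpositions whose product is $\sigma\in\mathcal S_n$. Identify $\NC(n)$ with the set of permutations on geodesics from $\mathrm{id}$ to $\gamma=(1\cdots n)$ \cite[Lecture 23]{NS06}. Then
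\begin{equation}\label{eq:wick}
\E\Tr\rho_G^n=\sum_{\substack{(\sigma_x):\ \sigma_x\in\mathcal S_n\\\sigma_A=\mathrm{id},\ \sigma_B=\gamma}}\ \prod_{e=xy}D^{-|\sigma_x^{-1}\sigma_y|},
\end{equation}
where $\sigma_x$ is the Wick pairing of the copies of $g_x$. A term equals $D^{-(n-1)c}$ if $x\mapsto\sigma_x$ takes values in $\NC(n)$ and preserves the order $\leq_{\mincut}$. Every other term is $O(D^{-(n-1)c-1})$.

Consider the averaged empirical distribution of the $D^c$ largest eigenvalues of $D^c\rho_G$; the other eigenvalues vanish. Its $n$-th moment tends to the number $|\Ord(P,\NC(n))|$ of order-preserving maps $P\to\NC(n)$. As this number is at most $4^{n|P|}$, the distributions converge to a compactly supported measure, and so do the integrals of continuous functions of polynomial growth.

\begin{definition}
For a finite poset $P$, let $\mu_P$ be the probability measure on $[0,\infty)$ with moments $|\Ord(P,\NC(n))|$. The \emph{finite corrections} are
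\[
\Delta_\alpha(P)=\frac1{\alpha-1}\log\int y^\alpha\,d\mu_P(y)\quad(\alpha\neq1),\qquad\Delta_1(P)=\int y\log y\,d\mu_P(y).
\]
\end{definition}

The measure exists for every $P$ by Lemma \ref{lem:realize}. For all $\alpha>0$ we have
\begin{equation}\label{eq:limit}
\Ann_\alpha(G)=c\log D-\Delta_\alpha(P)+o(1),\qquad\E\,\Ent=c\log D-\Delta_1(P)+o(1).
\end{equation}
The second formula follows from the first by \eqref{eq:identity} and \eqref{eq:T}, because $0\leq\delta\leq c\log D$.

Since $\NC(2)$ is a two-element chain, $\Delta_2(P)=\log N(P)$. For a one-point poset, $\mu_P$ is the Marchenko--Pastur law of parameter $1$ and $\Delta_\alpha=\log M_\alpha(1,1)$. Moments multiply under disjoint unions of posets, so $\mu_{P\sqcup Q}$ is the classical multiplicative convolution of $\mu_P$ and $\mu_Q$. Each $\Delta_\alpha$ is therefore additive under disjoint unions.

\subsection{A recursion for arbitrary posets}

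\begin{theorem}\label{thm:posetrec}
Let $p$ be a minimal element of a finite poset $P$. If $0<\alpha<2$, then
\[
e^{\Delta_\alpha(P)}\geq M_\alpha\big(e^{\Delta_\alpha(P')},e^{\Delta_\alpha(P'')}\big).
\]
If $\alpha\geq3$ is an integer, the reverse inequality holds.
\end{theorem}

\begin{remark}
For $\alpha=2$ there is equality, by \eqref{eq:Irec}. The argument for integers follows Buchholz's idea of bounding each Wick pairing by row and column norms \cite{Buc01}. Here we need to keep track of the two norms separately.
\end{remark}

\begin{proof}
Let $G=G_P$ be the network of Lemma \ref{lem:realize}. For $\alpha<2$, apply Theorem \ref{thm:recursion} at the vertex $p$ and let $D\to\infty$, using \eqref{eq:limit} and the homogeneity and continuity of $M_\alpha$.

Now let $\alpha=n\geq3$ be an integer. Take $X$ and $\cF$ as in the proof of Theorem \ref{thm:recursion}, with $x=p$. Then $X=\sum_i\overline{(g_p)_i}\,Y_i$ with $\cF$-measurable matrices $Y_i$. Define
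\[
\eta(W)=\sum_iY_iWY_i^*,\qquad\eta^*(W)=\sum_iY_i^*WY_i,
\]
and put $a=e^{-\Ann_n(\eta(1))}$ and $b=e^{-\Ann_n(\eta^*(1))}$. The matrices $\eta(1)$ and $\eta^*(1)$ are the conditional means of $XX^*$ and $X^*X$. Hence $D^ca\to e^{\Delta_n(P'')}$ and $D^cb\to e^{\Delta_n(P')}$.

Let $R_j$ and $C_j$ be the sums over the non-crossing pairings in the Wick expansions of $\E[(XX^*)^j\mid\cF]$ and $\E[(X^*X)^j\mid\cF]$ respectively, with $R_0$ and $C_0$ identity matrices. Sorting pairings by the partner of the first letter gives
\begin{equation}\label{eq:RC}
R_{j+1}=\sum_{i=0}^j\eta(C_i)R_{j-i},\qquad C_{j+1}=\sum_{i=0}^j\eta^*(R_i)C_{j-i}.
\end{equation}
The non-crossing pairings correspond to $\sigma_p\in\NC(n)$. So $\E\Tr R_n$ is a subsum of \eqref{eq:wick} that contains all the leading terms, and
\begin{equation}\label{eq:Rlimit}
D^{(n-1)c}\,\E\Tr R_n\longrightarrow e^{(n-1)\Delta_n(P)}.
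\end{equation}

On $\cF$-measurable matrices, consider the non-commutative $L^q$ norms $\|W\|_q=(\E\Tr|W|^q)^{1/q}$. They satisfy H\"older's inequality and the Riesz--Thorin theorem \cite{PX03}. If $\mathbf Y$ is the block row $(Y_1,Y_2,\dots)$, then $\eta(W)=\mathbf Y(1\otimes W)\mathbf Y^*$. Therefore
\[
\|\eta(W)\|_n\leq\|\mathbf Y\|_{2n}^2\|W\|_\infty=a^{(n-1)/n}\|W\|_\infty .
\]
The same estimate for $\eta^*$ gives, by duality, $\|\eta(W)\|_1\leq b^{(n-1)/n}\|W\|_{n/(n-1)}$. Interpolating with parameter $i/(n-1)$, and reading $n/0$ as $\infty$, we find
\[
\|\eta(W)\|_{n/(i+1)}\leq a^{(n-1-i)/n}\,b^{i/n}\,\|W\|_{n/i}\qquad(0\leq i\leq n-1).
\]
The same bound holds for $\eta^*$ with $a$ and $b$ exchanged. Put $x_j=a^{j/n}\|R_j\|_{n/j}$ and $y_j=b^{j/n}\|C_j\|_{n/j}$. Then $x_0=y_0=1$, and \eqref{eq:RC} with H\"older's inequality gives, for $j<n$,
\[
x_{j+1}\leq a\sum_{i=0}^jy_ix_{j-i},\qquad y_{j+1}\leq b\sum_{i=0}^jx_iy_{j-i}.
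\]
By \eqref{eq:udef} and \eqref{eq:quadratic}, the Taylor coefficients of $u_1(-s)$ and $u_2(-s)$ satisfy these recursions with equality. The $n$-th coefficient of $u_1(-s)$ is $a\,\E Z_{a,b}^{n-1}$. By induction on $j$, it is an upper bound for $x_n$. Hence
\[
\E\Tr R_n\leq\|R_n\|_1=x_n/a\leq M_n(a,b)^{n-1}.
\]
We multiply by $D^{(n-1)c}$ and conclude with \eqref{eq:Rlimit}.
\end{proof}

\subsection{Sharp bounds on the finite corrections}

\begin{theorem}\label{thm:poset}
Let $P$ be a finite poset and $N=N(P)$. For $0<\alpha<2$,
\[
\max\Big\{\frac{\log N}{\beta_\alpha},\ \log I_P\Big(\frac\alpha2\Big)\Big\}\leq\Delta_\alpha(P)\leq\log N .
\]
For integers $\alpha\geq3$,
\[
\log N\leq\Delta_\alpha(P)\leq\min\Big\{\frac{\log N}{\beta_\alpha},\ \log I_P\Big(\frac\alpha2\Big)\Big\}.
\]
In both ranges, $\Delta_\alpha(P)=\beta_\alpha^{-1}\log N$ if and only if $P$ is an antichain, and
\begin{equation}\label{eq:width}
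|\Delta_\alpha(P)-\log N|\leq w(P)\,|\log(\alpha/2)| .
\end{equation}
\end{theorem}

\begin{proof}
The comparisons with $\log N=\Delta_2(P)$ are the monotonicity of power means for the probability measure $y\,d\mu_P(y)$. For the other bounds, take $\alpha<2$ and write $\beta=\beta_\alpha$ and $z(P)=e^{\Delta_\alpha(P)}$. The integer case is the same with all inequalities reversed. We have $z(\emptyset)=1$. Theorem \ref{thm:posetrec}, Lemma \ref{lem:means}, induction on $|P|$ and \eqref{eq:Irec} give
\begin{gather*}
z(P)^\beta\geq z(P')^\beta+z(P'')^\beta\geq N(P')+N(P'')=N,\\
z(P)\geq z(P')+\tfrac\alpha2z(P'')\geq I_{P'}(\tfrac\alpha2)+\tfrac\alpha2I_{P''}(\tfrac\alpha2)=I_P(\tfrac\alpha2).
\end{gather*}
Since $I_P$ has nonnegative coefficients and degree $w(P)$, this also proves \eqref{eq:width}.

For an antichain of size $k$, additivity gives $\Delta_\alpha=k\log M_\alpha(1,1)=\beta^{-1}\log2^k$. If $P$ is not an antichain, choose the minimal element $p$ so that it is not maximal. Then $P''$ is a proper subposet of $P'$, and $N(P'')<N(P')$. Equality throughout the first line above would force $z(P')=z(P'')$ by Lemma \ref{lem:means}, together with $z(P')^\beta=N(P')$ and $z(P'')^\beta=N(P'')$. This is impossible.
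\end{proof}

\begin{corollary}\label{cor:optimal}
As $P$ ranges over nonempty finite posets, the ratios $\Delta_1(P)/\log N(P)$ form a dense subset of $[1/\log4,\,1]$. In Theorem \ref{thm:main}, one cannot replace $F_G(\log4)$ by $F_G(\beta)$ with $0<\beta<\log4$, nor the lower bound $F_G(1)$ by $F_G(\beta)$ with $\beta>1$. This remains so if the errors are only required to vanish as $D\to\infty$ for each fixed graph.
\end{corollary}

\begin{proof}
A single point has ratio $1/\log4$. A chain of $k$ elements has $N=k+1$ and $w=1$, so its ratio tends to $1$ by \eqref{eq:width}. Disjoint unions of points and chains approach every intermediate value. For a fixed graph with equal bond dimensions, $F_G(\beta)=c\log D-\beta^{-1}\log N+o(1)$. The remaining claims follow by comparing this with \eqref{eq:limit}.
\end{proof}

\begin{corollary}\label{cor:count}
For every finite poset $P$ with $N$ ideals and every integer $n\geq2$,
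\[
N^{n-1}\leq|\Ord(P,\NC(n))|\leq\min\big\{N^{\log_2\Cat_n},\ I_P(n/2)^{n-1}\big\}.
\]
The right endpoint of the support of $\mu_P$ lies in $[N,N^2]$.
\end{corollary}

\begin{proof}
The first statement is trivial for $n=2$. For $n\geq3$ it is Theorem \ref{thm:poset}, because $(n-1)/\beta_n=\log_2\Cat_n$. For the second, take $n$-th roots and use $\Cat_n\leq4^n$.
\end{proof}

For connected loopless networks with both boundary regions nonempty, the correction to the min-entropy is the logarithm of this endpoint \cite[Theorem 10.3]{XFQT26}. It therefore lies between $\log N$ and $2\log N$.

As an example, take an $L\times L$ square lattice of tensors. Attach the left and bottom legs to $A$, and the right and top legs to $B$. The rows and columns form $2L$ edge-disjoint paths that cover all edges. As in Lemma \ref{lem:realize}, the min-cut poset is the product of two chains of $L$ elements, which is not series-parallel for $L\geq3$. There are $\binom{2L}{L}$ min-cuts, a number between $4^L/(2L+1)$ and $4^L$. Theorem \ref{thm:poset} gives
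\[
L-\tfrac12\log_2(2L+1)\;\leq\;\lim_{D\to\infty}\big(2L\log D-\E\,\Ent\big)\;\leq\;L\log4 .
\]

Two questions remain open. First, Theorem \ref{thm:posetrec} is not proved for non-integer $\alpha>2$. Lemma \ref{lem:means} covers these orders, so the recursion is the only missing step. Second, we do not claim that the constant $\log2$ in \eqref{eq:width} at $\alpha=1$ is optimal. A chain of $k$ elements has $\Delta_1=\sum_{j=2}^{k+1}1/j$ \cite{CNZ10}. The best constant thus lies between $1-\gamma_{\mathrm E}\approx0.42$ and $\log2\approx0.69$, where $\gamma_{\mathrm E}$ is Euler's constant.

\appendix

\section{Marchenko--Pastur means}\label{app:means}

This appendix proves Lemma \ref{lem:means}. Reducing a sharp exponent to a two-point inequality by induction is familiar from additive energies on the discrete cube \cite{KT17,DGIM23}. In that setting, Kova\v c \cite{Kov23} proved the two-point inequality by means of a differential equation, and we adopt the same strategy.

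By symmetry and homogeneity, it is enough to study $M_\alpha(1,x)$ for $0\leq x\leq1$, where $M_\alpha(1,0)=1$. We have $Z_{1,x}=|1+\sqrt x\,e^{i\Theta}|^2\in[\sin^2\Theta,4]$, so this function is continuous on $[0,1]$ by dominated convergence. The density of $\Theta$ is $(1-\cos2\theta)/2\pi$. Put $m=\alpha-1$. For $x<1$, expansion in Fourier series gives $\E\log Z_{1,x}=x/2$ and
\[
\E Z_{1,x}^m=\sum_{j\geq0}\left[\binom mj^2-\binom m{j-1}\binom m{j+1}\right]x^j={}_2F_1(-m,-m-1;2;x).
\]
The first identity is the formula for $M_1$. The second gives $M_\alpha(1,1)^m=\Cat_\alpha$ by Gauss's summation theorem.

Let $p(x)=x\frac{d}{dx}\log M_\alpha(1,x)$ for $0\leq x<1$. With $\vartheta=x\frac d{dx}$, the hypergeometric function $f$ above satisfies $\vartheta(\vartheta+1)f=x(\vartheta-m)(\vartheta-m-1)f$. Substituting $\vartheta f=mpf$ gives
\begin{equation}\label{eq:riccati}
x(1-x)p'=\mathcal R(x,p),\qquad\mathcal R(x,p)\coloneqq x(1-p)(\alpha-mp)-p(1+mp).
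\end{equation}
This also holds for $\alpha=1$, where $p=x/2$.

We compare $M_\alpha(1,x)$ with $(1+\lambda x^\beta)^{1/\beta}$, where $\lambda,\beta>0$. Put $y=\lambda x^\beta$ and $q=y/(1+y)$, and let
\[
E(x)=\log M_\alpha(1,x)-\beta^{-1}\log(1+y).
\]
Then $E(0)=0$ and $xE'=p-q$. Since $xq'=\beta q(1-q)$, the defect of $q$ in \eqref{eq:riccati} is
\begin{equation}\label{eq:defect}
\tau(x)\coloneqq\mathcal R(x,q)-x(1-x)q'=\frac{\alpha(x-y^2)-(1+\beta)(1-x)y}{(1+y)^2}.
\end{equation}
Subtracting the two equations gives
\[
x(1-x)(p-q)'+\kappa\,(p-q)=\tau,\qquad\kappa=1+(\alpha+m)x+m(1-x)(p+q).
\]
The function $\kappa$ is continuous on $[0,1)$, and $\kappa(0)=1$. The integrating factor $\nu(x)=\exp\int_{1/2}^x\frac{\kappa(t)}{t(1-t)}\,dt$ is therefore positive on $(0,1)$ and bounded near $0$. Hence
\begin{equation}\label{eq:sign}
\big(\nu\,(p-q)\big)'=\frac{\nu\,\tau}{x(1-x)},\qquad\lim_{x\to0}\nu\,(p-q)=0 .
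\end{equation}

\emph{The second inequality in \eqref{eq:twopoint}.} Take $\beta=1$ and $\lambda=\alpha/2$. The numerator in \eqref{eq:defect} is $\alpha(1-\alpha^2/4)x^2$. By \eqref{eq:sign}, $p-q$ has the sign of $2-\alpha$, and then so does $E$. For $\alpha<2$ this gives
\[
M_\alpha(a,b)\geq\max\{a,b\}+\tfrac\alpha2\min\{a,b\}\geq a+\tfrac\alpha2b .
\]
For $\alpha>2$, both steps are reversed.

\emph{The first inequality in \eqref{eq:twopoint}.} The mean $M_\alpha(1,1)$ is strictly increasing in $\alpha$, equals $2$ at $\alpha=2$, and is less than $4$. For $\alpha<2$, it is at least $1+\alpha/2$ by the preceding paragraph. Thus $1<\beta_\alpha<\infty$ for $\alpha<2$, and $1/2<\beta_\alpha<1$ for $\alpha>2$.

Take $\lambda=1$ and $\beta=\beta_\alpha$, so that $E(0)=E(1)=0$. With $x=e^{-2s}$, the numerator in \eqref{eq:defect} becomes
\[
2x^{\beta+1/2}\sinh s\left[\alpha\,\frac{\sinh((2\beta-1)s)}{\sinh s}-(1+\beta)\right].
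\]
Suppose that $\alpha<2$. Then $2\beta-1>1$, and the ratio in the bracket increases strictly to infinity with $s$, because $t\coth t$ is strictly increasing on $(0,\infty)$. As $x$ runs from $0$ to $1$, the defect $\tau$ is thus positive at first and changes sign at most once. By \eqref{eq:sign}, the same is true of $p-q=xE'$. Since $E$ vanishes at both endpoints, it increases strictly and then decreases strictly. Hence $E>0$ on $(0,1)$.

If $\alpha>2$, then $0<2\beta-1<1$ and the ratio decreases strictly to zero. All signs are reversed, and $E<0$ on $(0,1)$. This proves the first inequality and its equality case, and completes the proof of Lemma \ref{lem:means}. \qed

\end{document}
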